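\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

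\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title[Gait efficiency of microswimmers with stretching links]{Gait efficiency of slender microswimmers\\ with stretching links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lower bounds on the viscous dissipation of a planar swimmer made of $N$ uniformly stretching links are proved, and matching gaits are constructed. The setting is Resistive Force Theory with constant drag coefficients whose ratio lies in $[1,2]$, and Lighthill's efficiency is normalized by the least length of the swimmer during the gait. If the length of each link can vary by a factor at most $\Lambda$, the limit of the optimal efficiency as $N\to\infty$ is computed exactly; for $\Lambda=1$ it is Lighthill's value for inextensible flagella. If stretching and folding are unrestricted, the optimal efficiency has order $N^{4/3}$. More generally, for $N\geq2$, $\Lambda\geq2$, and a ratio of length to diameter at most $\tau$, it equals $\min\{\Lambda,\tau N,N^{4/3}\}$ up to absolute constant factors.
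\end{abstract}

\maketitle

\section{Introduction}

Two rigid links joined by a hinge cannot swim at low Reynolds number~\cite{Purcell}. Gidoni, Morandotti, and Zoppello~\cite{GMZ} showed that they can as soon as their lengths are allowed to vary. For four mechanisms of length-change (stretching, sliding, growing, and telescopic links) they proved \emph{gait controllability}: every position can be reached by a periodic change of shape. They also observed that this extends to chains of $N$ links. As a statement on the reachable positions, this cannot be improved, and it already holds for two links and small strains. It leaves open how cheaply a position can be reached, and hence how much is gained by larger strains or by more links. In this paper we answer this question for the \emph{stretching links} model of~\cite[Section~4.1]{GMZ}.

The customary measure of cost is Lighthill's efficiency, which compares the power needed to tow the straightened body with the power spent to swim at the same mean speed. In Resistive Force Theory with drag ratio $\kappa$, the best travelling wave on an inextensible flagellum has efficiency $(1-\kappa^{-1/2})^2$, about $0.086$ for $\kappa=2$, see~\cite{Lighthill,SL}. Optimal gaits for rigid links have been studied, for instance, in~\cite{ADGOW,BKS,TH}.

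Less is known for extensible bodies. Extensibility permits swimming under isotropic drag~\cite{PL}, and its coupling with bending is analyzed in~\cite{IHM}. A compressible $N$-link model is simulated in~\cite{MNHI}, and optimal gaits of stretchable curves, with an additional internal dissipation, are computed numerically in~\cite{GHRS}. Straight chains of extensible segments are also a model for crawling on a viscous substrate. Displacements and energy costs of such crawlers are evaluated in~\cite{NTD}, and peristaltic waves are shown to be optimal for small deformations, up to edge effects, in~\cite{AAD}. Finally, for thick bodies, changes of volume~\cite{AKO} and surface treadmilling~\cite{LKGA} can make swimming cheaper than towing. To our knowledge, neither the optimal efficiency of an extensible filament at finite strain nor its growth with the number of links has been determined.

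We consider gaits of arbitrary amplitude and drag ratios $\kappa\in[1,2]$. As in~\cite{GMZ}, stretching does not alter the drag coefficients. We count only the energy dissipated in the fluid, and we take as towed length the least length of the swimmer during the gait. Three quantities limit the efficiency: the number $N$ of links, the largest factor $\Lambda$ by which a link can change its length, and the largest ratio $\tau$ between the length and the diameter of the body.

Our first result (Theorem~\ref{th:stretch}) is an explicit bound $H(\Lambda,\kappa)$ on the efficiency, which is attained in the limit $N\to\infty$ when $\tau$ is unrestricted. It reduces to Lighthill's value for $\Lambda=1$ and grows like $\Lambda/4$. For $\kappa=2$, links that can double their length raise the limit from about $0.086$ to about $0.34$.

Our second result (Theorem~\ref{th:links}) shows that the number of links is an obstruction in its own right. No matter how much the links stretch, the efficiency is at most $45\tau N$ and at most $45N^{4/3}$. Conversely, for $N\geq 2$ and $\Lambda\geq2$, the order $\min\{\Lambda,\tau N,N^{4/3}\}$ is achieved. Thus, with unrestricted stretching, the best straight swimmers have efficiency of order $N$, and they are outperformed by an unbounded factor by swimmers that keep most of their length in a fine corrugation.

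The dissipation is a reparametrization-invariant $L^2$ metric, restricted to polygons. Michor and Mumford~\cite{MM} discovered, by means of zigzags, that the geodesic distance of the corresponding metric on unparametrized closed curves vanishes; for discrete versions of such metrics see~\cite{CHKB}. Our bounds in terms of $N$ measure how much of this degeneracy is available with $N$ links. The difficulty in proving them is that hinges adjacent only to short links move almost for free, so that the usual centers of the body can be displaced at almost no cost. We construct a substitute for the center whose velocity is determined by the ends of sufficiently long links.

The paper is organized as follows. Section~\ref{sec:efficiency} describes the mechanics, defines the efficiency of a gait, and states the two theorems. Section~\ref{sec:bounds} contains the lower bounds on the dissipation. In Section~\ref{sec:gaits} we construct the matching gaits and complete the proofs. Section~\ref{sec:discussion} gives an explicit example, a comparison with telescopic links, and the limitations of the results.

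\section{Gait efficiency}\label{sec:efficiency}

\subsection{Mechanics of a chain of stretching links}
A \emph{configuration} is a tuple of nodes $X=(\bx_0,\dots,\bx_N)\in(\R^2)^{N+1}$ such that $\ell_j\coloneqq|\bx_j-\bx_{j-1}|>0$ for $j=1,\dots,N$. The $j$-th link has unit tangent $\bt_j$, and its material point $\eta\in[0,1]$ is located at $(1-\eta)\bx_{j-1}+\eta\bx_j$. For $N=2$ this is the model of \cite[Section~4.1]{GMZ}. We write $\cL\coloneqq\sum_j\ell_j$ for the total length and $\diam X\coloneqq\max_{i,j}|\bx_i-\bx_j|$.

According to Resistive Force Theory~\cite{GH}, a point of the $j$-th link with velocity $\bv$ exerts on the fluid the force per unit length $J_j\bv$, where
\[
J_j\coloneqq C_\parallel\,\bt_j\otimes\bt_j+C_\perp(I-\bt_j\otimes\bt_j).
\]
Throughout the paper we choose units so that $C_\parallel=1$, and we assume
\begin{equation}\label{ratio}
\kappa\coloneqq C_\perp/C_\parallel\in[1,2].
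\end{equation}
This is the regime of~\cite{GMZ} together with the isotropic case. Node velocities $V=(\bv_0,\dots,\bv_N)$ induce on the $j$-th link the field $V_j(\eta)\coloneqq(1-\eta)\bv_{j-1}+\eta\bv_j$. We consider the scalar product
\begin{equation}\label{metric}
\langle V,V'\rangle_X\coloneqq\sum_{j=1}^N\ell_j\int_0^1J_jV_j(\eta)\cdot V'_j(\eta)\,\de\eta
\end{equation}
and its norm $\|\cdot\|_X$, omitting the subscript when it is clear.

A \emph{motion} is a Lipschitz curve of configurations $[0,T]\ni t\mapsto X(t)$. It dissipates the power $\|\dot X\|^2$ and the energy $E\coloneqq\int_0^T\|\dot X\|^2\,\de t$. A \emph{rigid field} is a map $\xi(\by)=\ba+\omega\by^\perp$, which we identify with its values at the nodes. We have
\begin{equation}\label{forcetorque}
\langle\dot X,\xi\rangle=\ba\cdot\boldsymbol F+\omega M,
\end{equation}
where $\boldsymbol F$ is the total force and $M$ the total torque about the origin. Accordingly, a motion is \emph{self-propelled} if $\dot X$ is orthogonal to all rigid fields for a.e.~$t$.

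\subsection{Main results}
A periodic shape change with a non-zero net rotation keeps the swimmer in a bounded region when iterated. We therefore restrict our attention to translations.

\begin{definition}[gait]
A motion is \emph{translating} if there is $\bd\neq\bzero$ such that $\bx_j(T)=\bx_j(0)+\bd$ for every $j$; we then set $d\coloneqq|\bd|$ and $\be\coloneqq\bd/d$. A \emph{gait} is a self-propelled translating motion.
\end{definition}

With every motion we associate its \emph{action}, \emph{least length}, and \emph{least diameter},
\[
\cA\coloneqq\int_0^T\|\dot X\|\,\de t,\qquad L\coloneqq\min_t\cL(t),\qquad D\coloneqq\min_t\diam X(t),
\]
as well as its \emph{stretch ratio} $\max_{j,t,t'}\ell_j(t)/\ell_j(t')$ and its \emph{tortuosity} $\max_t\cL(t)/\diam X(t)$. Lighthill's ratio of the towing power $L(d/T)^2$ to the mean power $E/T$ is $Ld^2/(TE)$. The action does not depend on the time parametrization, and $TE\geq\cA^2$, with equality when the motion is run at constant power. This leads to the following definition.

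\begin{definition}[efficiency]
The \emph{efficiency} of a gait $X$ is $\eff(X)\coloneqq Ld^2/\cA^2$. For $\Lambda,\tau\in[1,\infty]$, we denote by $\eff^\star(N,\Lambda,\tau)$ the supremum of the efficiency over all gaits with $N$ links, stretch ratio at most $\Lambda$, and tortuosity at most $\tau$. It is zero if there is no such gait.
\end{definition}

An upper bound on $\eff^\star$ is thus the lower bound $E\geq Ld^2/(T\eff^\star)$ on the energy. Adding a node at the midpoint of a link changes none of the quantities above, so $\eff^\star$ is nondecreasing in $N$.

\begin{theorem}\label{th:stretch}
In the regime \eqref{ratio}, let $\Lambda\in[1,\infty)$ and set
\begin{equation}\label{H}
H(\Lambda,\kappa)\coloneqq\frac{(\kappa\Lambda-1)^2}{\kappa\Lambda}\,\max_{0\leq p\leq1}\ p(1-p)\,\frac{1+p(\Lambda-1)}{1+p(\kappa\Lambda-1)}\,.
\end{equation}
Then $\eff^\star(N,\Lambda,\infty)\leq H(\Lambda,\kappa)$ for every $N$, and
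\[
\lim_{N\to\infty}\eff^\star(N,\Lambda,\infty)=H(\Lambda,\kappa).
\]
\end{theorem}

In particular, $H(1,\kappa)=(1-\kappa^{-1/2})^2$ and $H(\Lambda,1)=(\Lambda-1)^2/(4\Lambda)$.

\begin{theorem}\label{th:links}
There is an absolute constant $c>0$ such that, in the regime \eqref{ratio}, for all $N\geq2$, $\Lambda\in[2,\infty]$, and $\tau\in[1,\infty]$,
\begin{equation}\label{law}
c\,\min\{\Lambda,\ \tau N,\ N^{4/3}\}\leq\eff^\star(N,\Lambda,\tau)\leq\min\{\Lambda,\ 45\,\tau N,\ 45\,N^{4/3}\}.
\end{equation}
\end{theorem}

The upper bounds in both theorems hold even if the chain is allowed to cross itself, whereas the gaits that we construct have no self-intersections.

\section{Lower bounds on the dissipation}\label{sec:bounds}

Each bound is obtained from a function that increases by $d$ along the motion and whose derivative is controlled by $\|\dot X\|$.

\subsection{The stretch ratio}
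We first identify $H$ as the value of a moment problem. Given a probability measure on the rectangle $[1,\Lambda]\times[1,\kappa]\ni(\gamma,k)$, with expectation $\E$, we set
\begin{equation}\label{moments}
s\coloneqq\E[\gamma],\qquad m\coloneqq\E[\gamma k],\qquad q\coloneqq\E\Big[\frac1{\gamma k}\Big]-\frac1m\,.
\end{equation}

\begin{proposition}\label{prop:moment}
In the regime \eqref{ratio}, every such measure satisfies $sq\leq H(\Lambda,\kappa)$. Moreover, $H(\Lambda,\kappa)\leq\Lambda$.
\end{proposition}
\begin{proof}
Let $Z\coloneqq\kappa\Lambda$. As in the usual proof of Kantorovich's inequality, the bound $1/z\leq(Z+1-z)/Z$ on $[1,Z]$ yields
\begin{equation}\label{chord}
q\leq\Big(1-\frac1m\Big)\Big(1-\frac mZ\Big).
\end{equation}
For the measure with mass $1-p$ at $(1,1)$ and mass $p$ at $(\Lambda,\kappa)$, equality holds in \eqref{chord}, with $s=1+p(\Lambda-1)$ and $m=1+p(Z-1)$. Hence $H$ is the maximum of $sq$ over these two-point measures. Since $s\leq\Lambda$ and $q\leq1$, we get $H\leq\Lambda$.

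It remains to show that no other measure does better. By enlarging the rectangle and using the continuity of $H$, we may assume $\Lambda>1$ and $\kappa>1$. By weak compactness there is a measure maximizing $sq$, and for it $q>0$. Differentiating $sq$ along the segment from this measure to the Dirac mass at an arbitrary point $(\gamma,k)$, we find $\Theta(\gamma,k)\leq\E[\Theta]$, where
\[
\Theta(\gamma,k)\coloneqq q\gamma+s\,f(\gamma k),\qquad f(z)\coloneqq\frac1z+\frac z{m^2}\,.
\]
The measure is therefore concentrated on the maximum points of $\Theta$. These are corners of the rectangle, because $\Theta$ is strictly convex in each variable. We exclude two of the corners.

Suppose that $(1,\kappa)$ is a maximum point. Then $f(\kappa)\geq f(1)$, so the convex function $f$ is nondecreasing on $[\kappa,\infty)$. This gives $\Theta(\Lambda,\kappa)>\Theta(1,\kappa)$, a contradiction.

Suppose that $(\Lambda,1)$ is a maximum point. Then
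\begin{equation}\label{corner}
0\geq f(\kappa\Lambda)-f(\Lambda)=\Lambda(\kappa-1)\Big(\frac1{m^2}-\frac1{\kappa\Lambda^2}\Big),
\end{equation}
so that $m\geq\Lambda\sqrt\kappa>\Lambda$. As $(1,\kappa)$ carries no mass, $(\Lambda,\kappa)$ must carry some, and is a maximum point too. Thus equality holds in \eqref{corner}, that is, $m=\Lambda/u$ with $u\coloneqq\kappa^{-1/2}\in(1/2,1)$. By \eqref{chord}, $q\leq(1-u)(1-1/m)$. On the other hand, $\Theta(\Lambda,1)\geq\Theta(1,1)$ and $s\geq m/\kappa=\Lambda u$ give
\[
q\geq s\Big(\frac1\Lambda-\frac1{m^2}\Big)\geq u\Big(1-\frac um\Big)>(1-u)\Big(1-\frac1m\Big),
\]
again a contradiction. Hence the maximizer is one of the two-point measures above.
\end{proof}

\begin{proposition}\label{prop:stretch}
Every gait with stretch ratio at most $\Lambda<\infty$ has efficiency at most $H(\Lambda,\kappa)$.
\end{proposition}
\begin{proof}
Let $r_j\coloneqq\min_t\ell_j(t)$, $R\coloneqq\sum_jr_j$, and $\gamma_j\coloneqq\ell_j/r_j\in[1,\Lambda]$. The point
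\[
\bc\coloneqq\frac1R\sum_{j=1}^Nr_j\,\frac{\bx_{j-1}+\bx_j}2
\]
is displaced by $\bd$ along the gait. Fix a time at which $X$ is differentiable and the total force vanishes, and let $\bw_j$ be the velocity of the midpoint of the $j$-th link. The force balance and Jensen's inequality give
\[
\sum_jr_j\gamma_jJ_j\bw_j=\bzero,\qquad\sum_jr_j\gamma_jJ_j\bw_j\cdot\bw_j\leq\|\dot X\|^2.
\]
Consider the probability measure to which the $j$-th link contributes the mass $(\be\cdot\bt_j)^2r_j/R$ at $(\gamma_j,1)$ and the mass $(1-(\be\cdot\bt_j)^2)r_j/R$ at $(\gamma_j,\kappa)$. With the notation \eqref{moments}, we have $\cL=Rs$. By the force balance and the Cauchy--Schwarz inequality,
\begin{align*}
(R\,\be\cdot\dot\bc)^2&=\Big(\sum_jr_j\Big(\be-\frac{\gamma_j}mJ_j\be\Big)\cdot\bw_j\Big)^2\\
&\leq\|\dot X\|^2\sum_jr_j\Big(\frac{J_j^{-1}\be\cdot\be}{\gamma_j}-\frac2m+\frac{\gamma_jJ_j\be\cdot\be}{m^2}\Big)=Rq\,\|\dot X\|^2.
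\end{align*}
Proposition~\ref{prop:moment} now yields $(\be\cdot\dot\bc)^2\leq(sq/\cL)\|\dot X\|^2\leq(H/L)\|\dot X\|^2$. Taking square roots and integrating, we obtain $d\leq\sqrt{H/L}\,\cA$.
\end{proof}

\subsection{The number of links}
The estimates of this subsection do not use self-propulsion. For $\bv,\bw\in\R^2$ we have
\[
\int_0^1|(1-\eta)\bv+\eta\bw|^2\,\de\eta=\frac{|\bv|^2}4+\frac{|\bv+2\bw|^2}{12}=\frac{|\bv+\bw|^2}4+\frac{|\bv-\bw|^2}{12}\,.
\]
Since $J_j\geq I$, every motion satisfies, for a.e.~$t$ and every $\delta>0$,
\begin{subequations}
\begin{gather}
|\dot\bx_k|\leq2\delta^{-1/2}\|\dot X\|\quad\text{if $\bx_k$ is an end of a link of length at least $\delta$,}\label{node}\\
\sum_{j=1}^N\ell_j\dot\ell_j^2\leq12\|\dot X\|^2.\label{lengths}
\end{gather}
\end{subequations}
We will also use the following elementary fact. If the maximum of finitely many functions is differentiable at $t$, and is attained at $t$ by a function that is differentiable there, then the two derivatives coincide.

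\begin{proposition}\label{prop:average}
Let $X$ be a translating motion and let $\delta,\beta>0$. Suppose that there are Lipschitz functions $0=G_0\leq G_1\leq\dots\leq G_N=1$ on $[0,T]$ such that, for $i=1,\dots,N$,
\begin{itemize}
\item[(a)] $G_i(T)=G_i(0)$;
\item[(b)] $G_i(t)=G_{i-1}(t)$ whenever $\ell_i(t)<\delta$;
\item[(c)] $|\dot G_i|\leq\beta\|\dot X\|$ for a.e.~$t$.
\end{itemize}
Then $d\leq(2\delta^{-1/2}+N\delta\beta)\,\cA$.
\end{proposition}
\begin{proof}
Consider the $\delta$-Lipschitz upper envelope of the sequence $\be\cdot\bx_k$, namely
\[
U_i(t)\coloneqq\max_{0\leq k\leq N}\big(\be\cdot\bx_k(t)-\delta|k-i|\big).
\]
These functions are Lipschitz in $t$, and they satisfy $|U_{i+1}-U_i|\leq\delta$ and $U_i(T)=U_i(0)+d$. We claim that, for a.e.~$t$,
\begin{equation}\label{envelope}
|\dot U_i|\leq2\delta^{-1/2}\|\dot X\|\qquad\text{whenever }\ell_i\geq\delta.
\end{equation}
Indeed, $\dot U_i=\be\cdot\dot\bx_k$ for a maximizing index $k$. If $k=i$, then \eqref{node} applies. If $k\neq i$, let $k'$ be the neighbor of $k$ that is closer to $i$. By maximality, $\be\cdot\bx_k\geq\be\cdot\bx_{k'}+\delta$. Hence the link between $\bx_k$ and $\bx_{k'}$ has length at least $\delta$, and \eqref{node} applies again.

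Now set $\Phi\coloneqq\sum_{i=1}^N(G_i-G_{i-1})U_i$. By (a), $\Phi(T)-\Phi(0)=d$. Summation by parts gives
\[
\dot\Phi=\sum_{i=1}^N(G_i-G_{i-1})\dot U_i-\sum_{i=1}^{N-1}\dot G_i\,(U_{i+1}-U_i).
\]
In absolute value, the first sum is at most $2\delta^{-1/2}\|\dot X\|$ by (b) and \eqref{envelope}, and the second is at most $N\delta\beta\|\dot X\|$ by (c). We conclude by integration.
\end{proof}

\begin{theorem}\label{th:lower}
Every translating motion with $N$ links satisfies
\begin{equation}\label{lower}
\cA^2\geq\frac{d^2}{45}\,\max\Big\{\frac L{N^{4/3}}\,,\ \frac DN\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
We apply Proposition~\ref{prop:average} twice. In both cases the $G_i$ depend only on the shape, so that (a) holds.

For the first bound, let
\[
\delta\coloneqq\frac L{4N^{4/3}},\qquad\lambda\coloneqq\frac L{2N},\qquad P_i\coloneqq\sum_{j=1}^i(\ell_j-\lambda)_+,\qquad G_i\coloneqq\min\Big\{1,\frac{2P_i}L\Big\}.
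\]
We have $G_N=1$ because $P_N\geq L-N\lambda=L/2$, and (b) holds because $\delta\leq\lambda$. By the Cauchy--Schwarz inequality and \eqref{lengths},
\[
|\dot P_i|\leq\sum_{j:\,\ell_j\geq\lambda}|\dot\ell_j|\leq\sqrt{12N/\lambda}\,\|\dot X\|\leq5NL^{-1/2}\|\dot X\|.
\]
Thus (c) holds with $\beta=10NL^{-3/2}$, and $d\leq(4+\frac52)N^{2/3}L^{-1/2}\cA$. Notice that $(13/2)^2<45$.

For the second bound, given $\delta>0$, let
\begin{equation}\label{Qi}
Q_i\coloneqq\max_{0\leq j\leq k\leq i}\big(|\bx_k-\bx_j|-\delta(k-j)\big).
\end{equation}
Then $0=Q_0\leq\dots\leq Q_N$ and
\begin{equation}\label{Qdiam}
\diam X-N\delta\leq Q_N\leq\diam X.
\end{equation}
If $Q_i>0$, a maximizing pair has $j<k$ and $\bx_j\neq\bx_k$. Comparing it with the pairs $(j+1,k)$ and $(j,k-1)$ and using the triangle inequality, we find $\ell_{j+1}\geq\delta$ and $\ell_k\geq\delta$. This has two consequences. First, if $Q_i>Q_{i-1}$, then $k=i$, and so $\ell_i\geq\delta$. Second, by \eqref{node}, and since $\dot Q_i=0$ a.e.\ on the set where $Q_i=0$,
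\begin{equation}\label{Qdot}
|\dot Q_i|\leq4\delta^{-1/2}\|\dot X\|\qquad\text{for a.e.~$t$.}
\end{equation}
Choose $\delta\coloneqq D/(4N)$ and $G_i\coloneqq\min\{1,4Q_i/(3D)\}$. Then $G_N=1$ by \eqref{Qdiam}, condition (b) holds, and (c) holds with $\beta=16\delta^{-1/2}/(3D)$. Therefore $d\leq(2+\frac43)\delta^{-1/2}\cA=\frac{20}3\sqrt{N/D}\,\cA$, and $(20/3)^2<45$.
\end{proof}

A bound of the same order survives if the swimmer is free to shrink as much as it likes on its way.

\begin{corollary}\label{cor:free}
Every translating motion with $N$ links and $\diam X(0)=D_0$ satisfies
\[
\cA\geq\frac1{32}\min\{d,D_0\}\sqrt{D_0/N}.
\]
\end{corollary}
\begin{proof}
If $D\geq D_0/2$, this follows from \eqref{lower}. Otherwise, take $\delta=D_0/(4N)$ in \eqref{Qi}. By \eqref{Qdiam}, $Q_N$ passes from a value at least $3D_0/4$ to a value below $D_0/2$, and \eqref{Qdot} gives $D_0/4\leq8\sqrt{N/D_0}\,\cA$.
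\end{proof}

\section{Three families of gaits}\label{sec:gaits}

We design motions without imposing the balance of forces and torques exactly, and then correct them by a time-dependent rigid motion. Our motions end at a mirror image of the initial configuration. The square of an orientation-reversing isometry of the plane is a translation, so this will cancel the net rotation exactly.

\subsection{Restoring self-propulsion}
Let $\be_1\coloneqq(1,0)$. By the \emph{width} of the $j$-th link we mean $(\bx_j-\bx_{j-1})\cdot\be_1$.

\begin{definition}[half-stroke]
Let $d_0>0$ and $K\geq1$. A motion $Y$ on $[0,T]$ with least length $L$ is a \emph{$K$-half-stroke of step $d_0$} if $Y(T)=\rho Y(0)$, where $\rho(y_1,y_2)\coloneqq(y_1+d_0,-y_2)$ acts on every node, and if at every time
\begin{itemize}
\item[(i)] all links have positive width, and all nodes lie within distance $Kd_0$ of the origin;
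\item[(ii)] there are consecutive links of equal length and equal width whose total length is at least $L/K$ and whose total width is at least $d_0/K$.
\end{itemize}
\end{definition}

Let $\Pi$ be the orthogonal projection onto the rigid fields with respect to \eqref{metric}, and set $\cB(Y)\coloneqq\int_0^T\|\Pi\dot Y\|\,\de t$. Clearly $\cB(Y)\leq\cA(Y)$.

\begin{proposition}\label{prop:correct}
Let $Y$ be a $K$-half-stroke of step $d_0$. At every time, every rigid field $\xi(\by)=\ba+\omega\by^\perp$ satisfies
\begin{equation}\label{rigid}
|\ba|+2d_0|\omega|\leq12K^{5/2}L^{-1/2}\|\xi\|_{Y(t)}.
\end{equation}
Moreover, there is a gait $X$ without self-intersections, with the same number of links, stretch ratio, and tortuosity as $Y$, such that
\begin{equation}\label{corrected}
\sqrt{\eff(X)}\geq\frac{\sqrt L\,d_0-12K^{5/2}\cB(Y)}{\cA(Y)}\,,
\end{equation}
provided that the right-hand side is positive.
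\end{proposition}
\begin{proof}
The vertical component of $\xi$ is $a_2+\omega y_1$, and on the links in (ii) the arclength is uniformly distributed in $y_1$. Hence
\[
\|\xi\|^2\geq\frac LK\cdot\frac{\omega^2d_0^2}{12K^2}\,.
\]
There is also a point of the chain where $|\xi|\leq L^{-1/2}\|\xi\|$, so that $|\ba|\leq L^{-1/2}\|\xi\|+Kd_0|\omega|$ by (i). Since $1+3\sqrt{12}<12$, we obtain \eqref{rigid}.

Write $-\Pi\dot Y(t)$ as $\xi_t(\by)=\ba_t+\omega_t\by^\perp$. Denoting by $R_\theta$ the rotation of angle $\theta$, define $g_t\by\coloneqq R_{\theta_t}\by+\bh_t$, where $\dot\theta_t=\omega_t$, $\dot\bh_t=R_{\theta_t}\ba_t$, and $g_0$ is the identity. Then $\frac{\de}{\de t}g_t\by=R_{\theta_t}\xi_t(\by)$, and $X(t)\coloneqq g_tY(t)$ satisfies $\dot X=R_{\theta_t}(\dot Y-\Pi\dot Y)$. Isometries preserve both \eqref{metric} and the space of rigid fields. Therefore $X$ is self-propelled and $\|\dot X\|\leq\|\dot Y\|$.

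We have $X(T)=\psi X(0)$ with $\psi\coloneqq g_T\circ\rho$. Extend $X$ to $[0,2T]$ by $X(t+T)\coloneqq\psi X(t)$. The extension is self-propelled and has action at most $2\cA(Y)$. Its configurations are congruent to those of $Y$, which have no self-intersections by (i).

Now $\psi\by=\Sigma\by+\bb$, where $\bb=g_T(d_0\be_1)$ and $\Sigma$ is the reflection fixing $\bu\coloneqq R_{\theta_T/2}\be_1$. Thus $X(2T)=\psi^2X(0)$ is the translate of $X(0)$ by $\bb+\Sigma\bb=2(\bb\cdot\bu)\bu$, and
\[
\bb\cdot\bu\geq d_0-d_0|\theta_T|-|\bb-d_0\be_1|\geq d_0-\int_0^T\big(|\ba_t|+2d_0|\omega_t|\big)\,\de t.
\]
Together with \eqref{rigid}, this gives \eqref{corrected}.
\end{proof}

\subsection{Folding waves}
The maximizer in Proposition~\ref{prop:moment} prescribes the following gait. A fraction $1-p$ of the links should be contracted and parallel to the direction of motion, and should move forward. The others should be stretched and transversal, and should move backward. Related concertina motions were used by Alben~\cite{Alben} for inextensible bodies with dry friction.

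\begin{proof}[Proof of Theorem~\ref{th:stretch}]
The upper bound is Proposition~\ref{prop:stretch}. To prove the limit, we may assume that $\kappa\Lambda>1$ and, by monotonicity, that $N=2n$. Fix $p,\eps\in(0,1)$ and let $b\coloneqq\lfloor pn\rfloor$, with $n$ large. The constants in $O(\cdot)$ below do not depend on $n$ or $t$.

We group the links into $n$ cells. Cell $j$ consists of the links $2j-1$ and $2j$, and cell indices are read modulo $n$. The even nodes lie on the horizontal axis. In a cell in \emph{state} $\zeta\in[0,1]$, both links have width $1-(1-\eps)\zeta$ and length $1+(\Lambda-1)\zeta$. The height $h$ of its middle node then satisfies
\begin{equation}\label{height}
h^2=(\Lambda-\eps)\,\zeta\,\big(2+(\Lambda+\eps-2)\zeta\big).
\end{equation}
We call a cell \emph{flat} if $\zeta=0$ and \emph{folded} if $\zeta=1$. When translated with velocity $\be_1$, a flat cell exerts the force $2\be_1$. A folded cell exerts the force $2z\be_1$, since the vertical components cancel, where
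\[
z\coloneqq\kappa\Lambda-(\kappa-1)\eps^2/\Lambda>1.
\]
We set $m\coloneqq1+p(z-1)$ and $\alpha\coloneqq pz/m$, so that
\begin{equation}\label{alpha}
\begin{gathered}
(1-p)\alpha=pz(1-\alpha),\qquad\alpha-p=\frac{p(1-p)(z-1)}m\,,\\
(1-p)\alpha^2+pz(1-\alpha)^2=\frac{p(1-p)z}m\,.
\end{gathered}
\end{equation}

We define a motion $Y$ on $[0,n]$. Initially $\bx_0=\bzero$, the cells $1,\dots,b$ are folded upward, and the others are flat. For $t\in[i,i+1]$, $i=0,\dots,n-1$, let $\zeta\coloneqq\sin^2(\pi(t-i)/2)$. Cell $-i$ folds downward, with state $\zeta$; cell $b-i$ unfolds, with state $1-\zeta$; the other cells keep their shape. Setting $\nu\coloneqq2(1-\eps)\dot\zeta\geq0$, we move the even nodes according to
\[
\dot\bx_{2j}=\begin{cases}(\alpha-1)\nu\,\be_1&\text{if $j\in\{-i,\dots,b-i-1\}$ modulo $n$,}\\ \alpha\nu\,\be_1&\text{otherwise,}\end{cases}
\]
which agrees with the prescribed widths. By \eqref{height}, $Y$ is Lipschitz. Its stretch ratio is $\Lambda$, and its length is constant, equal to $L=2n+2b(\Lambda-1)$.

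The integral of $\nu$ over each interval is $2(1-\eps)$, and every even node falls under the first case for exactly $b$ values of $i$. At time $n$ the cells $1,\dots,b$ are folded downward. Hence $Y(n)=\rho Y(0)$ with step
\[
d_0=2(1-\eps)(\alpha n-b)=2(1-\eps)(\alpha-p)n+O(1).
\]
The chain stays within distance $O(n)$ of the origin and always contains at least $(n-b-1)/2$ consecutive flat cells. Thus $Y$ is a $K$-half-stroke with $K$ independent of $n$.

At a.e.\ time, $n-b-1$ flat cells translate with velocity $\alpha\nu\be_1$, and $b-1$ folded cells with velocity $(\alpha-1)\nu\be_1$. The two remaining cells have size and velocity $O(1)$. By \eqref{alpha}, $\|\dot Y\|^2=2n\nu^2p(1-p)z/m+O(1)$, and so
\[
\cA(Y)\leq2(1-\eps)n\sqrt{2np(1-p)z/m}+O(n).
\]
Again by \eqref{alpha}, the total force is $O(1)$. Each translating cell exerts a horizontal force, so its torque is the same about all points of the horizontal axis, and is therefore $O(1)$. The two remaining cells have torque $O(n)$ about the origin. From \eqref{forcetorque} and \eqref{rigid} we deduce, for every rigid field $\xi$,
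\[
|\langle\dot Y,\xi\rangle|\leq O(1)\,(|\ba|+n|\omega|)\leq O(n^{-1/2})\|\xi\|.
\]
Hence $\cB(Y)=O(n^{1/2})$, whereas $\sqrt L\,d_0$ has order $n^{3/2}$. Proposition~\ref{prop:correct} yields
\begin{align*}
\lim_{N\to\infty}\eff^\star(N,\Lambda,\infty)&\geq\frac{(1+p(\Lambda-1))(\alpha-p)^2}{p(1-p)z/m}\\
&=\frac{(z-1)^2}z\,p(1-p)\,\frac{1+p(\Lambda-1)}{1+p(z-1)}\,.
\end{align*}
We conclude by letting $\eps\to0$, so that $z\to\kappa\Lambda$, and taking the supremum over $p$.
\end{proof}

\subsection{Contraction waves}
We next consider a travelling wave of contraction, a standard gait of one-dimensional crawlers~\cite{DT}, in the regime where the contraction is almost complete. A similar singular stroke is used in~\cite{ML} for a spherical squirmer.

Let $N=3n$ with $n$ even, let $0<R\leq W$, and set $r\coloneqq R/N$, $\eps\coloneqq W/n$, and $w\coloneqq r+\eps$. For $\sigma\in[0,4n]$, we give the $j$-th node the abscissa
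\begin{equation}\label{wave}
x_j(\sigma)\coloneqq jr+\eps\min\big\{\max\{\sigma,j\},\,j+n\big\}.
\end{equation}
Node $j$ moves only while $j<\sigma<j+n$, with speed $\eps$, and advances by $W$ in total. The following properties are immediate from \eqref{wave}.
\begin{itemize}
\item[(W1)] All widths lie in $[r,w]$, and all abscissae lie in $[0,5W]$.
\item[(W2)] For $\sigma\leq2n$ the last $n$ links are at rest and have width $w$. For $\sigma\geq2n$ the same holds for the first $n$ links.
\item[(W3)] A link with two moving ends has width $r$, and at most two links have exactly one moving end. Hence the moving links have total width at most $R+2\eps$.
\item[(W4)] The span $S(\sigma)\coloneqq x_N(\sigma)-x_0(\sigma)$ lies in $[2W,4W]$, is monotone on $[0,2n]$ and on $[2n,4n]$, and satisfies $S(4n)=S(0)$.
\end{itemize}
If all nodes lie on the horizontal axis, (W3) shows that the action is at most
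\begin{equation}\label{horizontal}
4n\eps\sqrt{R+2\eps}=4W\sqrt{R+2W/n}\,.
\end{equation}

\begin{proposition}\label{prop:straight}
Let $n$ be even and $6\leq\mu\leq n$. There is a $6$-half-stroke with $3n$ links, stretch ratio at most $\mu$, and tortuosity $1$, such that $\sqrt L\,d_0/\cA\geq\sqrt\mu/12$.
\end{proposition}
\begin{proof}
Take \eqref{wave} on the horizontal axis, with $W=1$ and $R=6/\mu$. By (W1), (W2), and (W4), this is a $6$-half-stroke of step $1$ with $2\leq L\leq4$. Its stretch ratio is at most $w/r=1+\mu/2\leq\mu$. By \eqref{horizontal}, $\cA\leq4\sqrt{8/\mu}\leq12/\sqrt\mu$.
\end{proof}

\subsection{Contraction waves with a corrugation}
By \eqref{horizontal}, the cost per unit displacement decreases with the span of the body. We therefore use a short span and store the excess length in a corrugation. Sending the wave through the corrugation would be expensive. Instead, before the wave reaches it, we flatten all of its teeth at once and raise new ones behind the wave.

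\begin{proposition}\label{prop:corrugated}
Let $n\geq24$ be even and $n<\mu\leq n^{4/3}$. There is a $6$-half-stroke with $3n$ links, constant length $1$, stretch ratio at most $\mu$, and tortuosity at most $4\mu/n$, such that $d_0/\cA\geq\sqrt\mu/80$.
\end{proposition}
\begin{proof}
Let $W\coloneqq n/(8\mu)$ and $R\coloneqq3/\mu$. Since $n\geq24$ and $n^{2/3}\geq8$, we have $R\leq W$ and $1/n\leq W\leq1/8$. In particular, $S\leq1/2$ by (W4). The abscissae are given by \eqref{wave}. The odd nodes $j<n$ have height $h_-$, the odd nodes $j>2n$ have height $h_+$, and all other nodes lie on the axis. We will have $h_-=0$ for $\sigma<2n$ and $h_+=0$ for $\sigma>2n$. By (W2), the total length then equals $1$ if and only if
\begin{equation}\label{constantlength}
n\varphi(h_-)+n\varphi(h_+)=1-S(\sigma),\qquad\text{where }\varphi(h)\coloneqq\sqrt{w^2+h^2}-w.
\end{equation}
For fixed $\sigma$, this equation defines a smooth convex curve in the $(h_-,h_+)$-plane, symmetric with respect to both axes. Maintaining \eqref{constantlength}, we perform four stages:
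\begin{enumerate}
\item $\sigma$ increases from $0$ to $2n$, with $h_-=0$ and $h_+>0$;
\item at $\sigma=2n$, $h_+$ decreases to $0$ while $h_-$ increases from $0$;
\item $\sigma$ increases from $2n$ to $4n$, with $h_->0$ and $h_+=0$;
\item at $\sigma=4n$, $h_-$ decreases to $0$ while $h_+$ decreases from $0$.
\end{enumerate}
Since $1-S\geq1/2$, these stages form a Lipschitz motion $Y$. Since $S(4n)=S(0)$, the final value of $h_+$ is the opposite of the initial one. Thus $Y$ ends at $\rho Y(0)$, with step $d_0=W$.

At every time, one of the two terms on the left of \eqref{constantlength} is at least $1/4$. The corresponding third of the chain consists of links of equal length and width, with total length at least $1/4$ and total width $nw\geq W$. As the total length is $1$, the links of a corrugated third have length at most $1/n$. In particular,
\[
|h_\pm|\leq1/n\leq W\qquad\text{and}\qquad w\leq1/n.
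\]
Together with (W1), this shows that $Y$ is a $6$-half-stroke and that all lengths lie in $[r,1/n]$. The stretch ratio is therefore at most $1/(nr)=\mu$. By (W4), the tortuosity is at most $1/(2W)=4\mu/n$.

To estimate the action, we split $\dot Y$ into its horizontal and vertical parts. By (W2), the links that move horizontally lie on the axis, so the horizontal part contributes at most \eqref{horizontal}. The vertical part has norm at most $\sqrt\kappa\,(|\dot h_-|+|\dot h_+|)$. Each of $h_-$ and $h_+$ varies in only three stages, and in each of them it is monotone and does not change sign. The vertical part thus contributes at most $6\sqrt2/n\leq9/n$. Altogether,
\begin{equation}\label{balance}
\frac{\cA(Y)}W\leq4\sqrt{R+\frac{2W}n}+\frac9{nW}=\frac{2\sqrt{13}}{\sqrt\mu}+\frac{72\mu}{n^2}\leq\frac{80}{\sqrt\mu}\,,
\end{equation}
where we have used $\mu^{3/2}\leq n^2$.
\end{proof}

\begin{remark}
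Estimate \eqref{balance} explains the exponent $4/3$. Per unit displacement, the wave costs about $\sqrt{W/n}$ and the renewal of the corrugation about $1/(nW)$. The two costs balance when $W$ has order $n^{-1/3}$, and both then have order $n^{-2/3}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:links}]
The upper bound in \eqref{law} follows from Propositions~\ref{prop:moment} and~\ref{prop:stretch} and from Theorem~\ref{th:lower}, because $D\geq L/\tau$. For the lower bound, set
\[
\mu\coloneqq\tfrac1{24}\min\{\Lambda,\tau N,N^{4/3}\},\qquad\mu_0\coloneqq\big(160\cdot12\cdot6^{5/2}\big)^2.
\]

Suppose that $\mu\geq\mu_0$, and let $n$ be the largest even integer with $3n\leq N$. Then $n\geq24$ and $n\geq N/6$, so that $\mu\leq\min\{\Lambda,\tau n/4,n^{4/3}\}$. Either Proposition~\ref{prop:straight} or Proposition~\ref{prop:corrugated} provides a $6$-half-stroke with stretch ratio at most $\Lambda$ and tortuosity at most $\tau$. By \eqref{corrected}, the inequality $\cB\leq\cA$, and the monotonicity in $N$,
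\[
\sqrt{\eff^\star(N,\Lambda,\tau)}\geq\frac{\sqrt\mu}{80}-12\cdot6^{5/2}\geq\frac{\sqrt\mu}{160}\,.
\]

If $\mu<\mu_0$, it suffices to bound $\eff^\star(2,2,1)$ from below by a positive absolute constant. Take two aligned links moving along the horizontal axis. The torque vanishes, and the force balance for the abscissa $x_1$ of the hinge reads
\[
\dot x_1=\frac{\ell_1\dot\ell_1-\ell_2\dot\ell_2}{2(\ell_1+\ell_2)}\,.
\]
Let $(\ell_1,\ell_2)$ run once along the boundary of $[1,2]^2$. By Green's theorem,
\[
d=\int_1^2\!\!\int_1^2\frac{\de\ell_1\,\de\ell_2}{2(\ell_1+\ell_2)}>0.
\]
This is a gait with stretch ratio $2$ and tortuosity $1$, and its efficiency does not depend on~$\kappa$.
\end{proof}

\section{Examples and discussion}\label{sec:discussion}

We made no attempt to optimize the constants in Theorem~\ref{th:links}, and the value of $c$ given by the proof is very small. For straight swimmers a direct computation shows that the gain is already visible with few links.

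\begin{example}[straight swimmers]
Let $N=2n$ with $n\geq2$, and consider \eqref{wave} on the horizontal axis with $\eps=1$ and $\sigma\in[0,3n]$. All quantities below are limits as $r\to0$. The nodes advance by $n$, and the least length is $n$. Denote by $\lambda(\sigma)$ the total length of the links with exactly one moving end, and by $\{\sigma\}$ the fractional part of $\sigma$. On the three thirds of $[0,3n]$, $\lambda$ equals $1-\{\sigma\}$, $1$, and $\{\sigma\}$, respectively. The power is $\lambda/3$, so the action is $7n/(3\sqrt3)$.

The force is $\lambda/2$, and self-propulsion is restored by subtracting the horizontal velocity $\lambda/(2\cL)$. This does not increase the action, and it reduces the displacement by at most $\int_0^{3n}\lambda/(2n)\,\de\sigma=1$. Therefore, for even $N\geq4$,
\[
\frac{27}{98}\,\frac{(N-2)^2}N\leq\eff^\star(N,\infty,1)\leq45N.
\]
Four stretching links thus exceed Lighthill's value, and eight can swim more cheaply than they can be towed at their least length. Rescaled to $D_0=1$, these gaits have $d\geq1/4$ and action $O(N^{-1/2})$, so the rate in Corollary~\ref{cor:free} is optimal.
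\end{example}

The mechanisms of~\cite{GMZ} all give the same controllability, but they do not obey the same bounds on the dissipation.

\begin{example}[telescopic links]
Consider the two-link model of \cite[Section~4.4]{GMZ} in the aligned position. The outer sections, of length $r<1/15$, move with the hinge. The exposed inner sections, whose lengths are not bounded in that model, move with the tips. Start with exposed lengths $r$ at the front and $1+r$ at the rear. Move the hinge and the front tip by $+1$, the hinge alone by $-2$, the hinge and the rear tip by $+1$, and the hinge alone by $+1$.

The outcome is a translation by $1$. The total length is always at least $1$, while the moving part has length at most $3r$. Hence the action is at most $5\sqrt{3r}$, and restoring the force balance changes the displacement by at most $15r$. The efficiency is at least $(1-15r)^2/(75r)$, which is unbounded as $r\to0$. So the bounds in terms of $N$ alone have no counterpart for telescopic links.
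\end{example}

Our results concern Resistive Force Theory. The efficient gaits involve short links or closely spaced teeth, so this approximation is appropriate only if the filament is thin compared with those scales. At a fixed thickness, hydrodynamic interactions would have to be taken into account, and internal dissipation would add a further cost. The normalization by the least length, on the other hand, plays no role in the value of $H$ or in the exponent $4/3$, since the gaits realizing them have constant length. We do not know whether $N^{-4/3}\eff^\star(N,\infty,\infty)$ has a limit.

\end{document}
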